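# Communication Range versus Number of Attacks: Optimal Ratios for Distributed Resilient Submodular Maximization with Local Interactions

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how far robots must communicate to maximize a monotone submodular function against $\alpha$ worst-case attacks. We assume that robots more than unit distance apart contribute additively, and that robot density is bounded. Each robot sees the problem within range $R$, the team shares randomness and may compute polylogarithmically many global sums, and local computation is unrestricted. For $\alpha=R^\gamma$ with $\gamma$ not an integer, teams of polynomial size with at least $2\alpha$ robots, and a large density bound, the optimal approximation ratio is asymptotically $1/\lceil\gamma\rceil$ in general metric spaces and $1/\min\{\lceil\gamma\rceil,d+1\}$ in $\mathbb R^d$. In the plane, constant range gives $1/3-\varepsilon$ for any number of attacks and any curvature. Up to logarithmic factors, beating $1/3$ takes range $\sqrt\alpha$ and beating $1/2$ takes range $\alpha$, at which point $1-\varepsilon$ is achievable. The algorithm plans within non-overlapping cliques and coordinates them through nonlinear prices on attacks. The matching impossibility result uses Sperner's lemma.**

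## I. Introduction

A resilient robot team must perform well after some of its members are disabled. A scalable team must plan from nearby information. These requirements conflict, because an attacker can spare exactly those robots whose decisions were poorly coordinated. Two design questions follow:

- *(Target tracking)* With a given radio range, what fraction of the best post-attack coverage can a team guarantee?
- *(Network design)* How must the range grow with the number of attacks to keep that guarantee?

Zhou and Tokekar [1] introduced distributed resilient submodular maximization to study such teams. Their algorithm splits the robots into cliques that plan in parallel. Its guarantee tends to zero when the objective has curvature $1$ and the numbers of attacks and survivors grow. Curvature $1$ occurs as soon as two robots can cover the same set of targets. They also raised the question of whether robots gain by using the decisions of neighbors outside their cliques.

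We answer these questions for objectives in which distant robots do not interact, as in the tracking scenario of [1]. We allow the team a few global sums, which Section V motivates.

**Related work.** *(Resilient submodular maximization)* Orlin, et al. [2] gave constant factors under a cardinality constraint when there are few removals. Tzoumas, et al. [3] handled matroids and any number of removals, with curvature-dependent bounds. Zhou, et al. [4] proved the ratio $(1-\nu)/2$ for clique-based planning and $1-\nu$ for myopic planning, where $\nu$ is the curvature. Liu, et al. [5] used network-wide consensus to obtain $\max\{\frac{1-c}{1+c},\frac1{\alpha+1},\frac1{N-\alpha}\}$ for $N$ robots and total curvature $c$. Hwang, et al. [6] recently added connectivity constraints. These algorithms run in polynomial time and need no spatial assumption. However, none guarantees a constant for arbitrary curvature and arbitrary $\alpha$.

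*(Distributed submodular maximization)* Without attacks, Gharesifard and Smith [7] and Grimsman, et al. [8] related greedy performance to the information graph. Corah and Michael [9] and Xu, et al. [10] exploited the small redundancy between distant robots.

*(Local algorithms)* Linial and Saks [11] showed that an $N$-vertex graph decomposes into $q$ color classes of clusters with diameter about $N^{1/q}$. They used Sperner's lemma in proving their trade-off nearly tight. We use their clustering, with $\alpha$ taking the place of $N$. Our lower bound must also handle algorithms that compute no decomposition and receive global information. Floréen, et al. [12] gave local approximation schemes for max-min linear programs on grids. Our results rule out the analogous scheme for resilient planning.

**Contributions.** The following results hold for local interactions and bounded density, with unrestricted local computation.

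- (*Solution*) For every integer $q\ge1$, range $O(\alpha^{1/q}\log N)$ and polylogarithmically many global bits give the ratio $1/q-\varepsilon$. In $\mathbb R^d$, constant range gives $1/(d+1)-\varepsilon$.
- (*Optimality*) With $b$ global bits, beating $1/q$ requires range $\Omega((\alpha/(b+1))^{1/(q-1)})$, already in $\mathbb R^{q-1}$ at a large constant density.
- (*Dense teams*) A simpler constant-range algorithm gives $1/(d+2)-\varepsilon$ in $\mathbb R^d$ with no density bound.

**Organization of rest of the paper.** Section II states the model, Section III the algorithms, and Section IV the results. Section V gives target tracking examples and Section VI concludes. The proofs are in the appendix.

**Notations:** We write $f(s)$ for $f(\{s\})$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Subscripts on $O(\cdot)$ list the parameters on which the constant depends.

## II. Problem Formulation

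There are $N\ge2$ robots at points of a metric space, not necessarily distinct. Robot $i$ has a finite nonempty strategy set $\mathcal X_i$, and these sets are disjoint. A *plan* contains one strategy per robot. The objective $f$ is a normalized, monotone, submodular, integer-valued function on subsets of $\bigcup_i\mathcal X_i$, with $f(s)\le U$ for every strategy $s$. We use two assumptions.

**(A1) Local interactions.** $f(\mathcal A\cup\mathcal B)=f(\mathcal A)+f(\mathcal B)$ whenever each robot with a strategy in $\mathcal A$ is at distance more than $1$ from each robot with a strategy in $\mathcal B$.

**(A2) Bounded density.** At most $\kappa\in\mathbb N$ robots lie within distance $1$ of any robot, counting that robot.

**Problem 1** (Distributed Resilient Submodular Maximization [1]). Given an integer $0\le\alpha<N$, choose a plan $\mathcal S$ to maximize
$$\operatorname{val}_f(\mathcal S)=\min_{\mathcal A\subseteq\mathcal S,\ |\mathcal A|\le\alpha}f(\mathcal S\setminus\mathcal A).$$
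We denote the optimal value by $f^\star$.

In an **$(R,b)$-algorithm**, the robots know $N,\alpha,U,\kappa$ and share a random string. A robot's *view* consists of the identifiers, positions and strategy sets of the robots within distance $R$, together with $f$ restricted to their strategies.

The robots may compute a sequence of *global sums*. For each sum, every robot submits an integer based on what it knows, and the total is announced to all. The announcements form a *transcript* of at most $b$ bits. Each robot then picks its strategy from its view, the random string and the transcript. Local computation is unrestricted.

The *ratio* of the algorithm is the infimum of $\mathbb E[\operatorname{val}_f(\mathcal S)]/f^\star$ over instances with $f^\star>0$. As in [1], the attack takes place after planning, and the attacker sees the realized plan. The model includes any exchange of decisions among neighbors over $T$ rounds with radio range $R/T$.

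## III. Algorithm

### A. Clique Cover

Fix $\varepsilon\in(0,1)$ and an integer $q\ge1$, and put
$$L=\big((\alpha+\kappa)/\varepsilon\big)^{1/q}.$$
We partition the robots into cliques of diameter at most $R$. Each clique either has one of $q$ colors or is a single *uncolored* robot. Distinct cliques of the same color are more than distance $1$ apart.

*Metric cover* (after [11]). There are $q$ independent rounds. In each round, the shared string gives every robot $u$ an independent exponential radius $r_u$ with mean $L$. Robot $i$ follows the robot $u$ of smallest identifier with $\operatorname{dist}(i,u)\le r_u$. It is *kept* if $\operatorname{dist}(i,u)\le r_u-1$. Its color is the first round in which it is kept, if there is one. Robots with the same color that follow the same robot in that round form a clique. If any radius exceeds $r_{\max}=L\ln(qN/\varepsilon)$, the cover *aborts* and all robots are uncolored.

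*Euclidean cover.* This is the standard $(d+1)$-colored cover of $\mathbb R^d$ (see [13]), with a random shift as in [14]. If $q\le d$, take $\ell=4d^2L$ and $\sigma$ uniform in $[0,\ell)^d$. If $q=d+1$, take $\ell=2d+2$ and $\sigma=0$. The *rank* of a point $p$ is the largest $k\in\{0,\dots,d\}$ such that at least $k$ coordinates of $p-\sigma$ are within distance $k$ of $\ell\mathbb Z$. Robots of rank less than $q$ are colored by rank, and the others are uncolored. Join robots of equal color within distance $1$. The cliques are the connected components.

Let $\mathcal C_1,\dots,\mathcal C_K$ be the cliques, and let $\mathcal T_k$ denote the part of a strategy set $\mathcal T$ that belongs to $\mathcal C_k$. The cliques optimize the surrogate
$$g(\mathcal T)=\sum_{k:\ \mathcal C_k\text{ colored}}f(\mathcal T_k).$$

### B. Distributed Resilient Submodular Maximization Algorithm

Although $g$ is a sum over cliques, the attacker splits its budget after seeing all their plans. We decouple the cliques by charging the attacker a nonlinear price for the number of attacks in each one.

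Let $w_i=\max_{s\in\mathcal X_i}g(s)$, and let $\Lambda_g$ be the sum of the $N-\alpha$ smallest $w_i$. Rescale $g$ so that $\Lambda_g=1$, and put $\delta=1/\lceil52\kappa^2/\varepsilon\rceil$.

For a threshold $\theta>0$, put $M=\kappa/\theta$ and call robot $i$ *strong* if $w_i\ge\theta$. Let $n_k$ count the strong robots in $\mathcal C_k$, and let $n=\sum_kn_k$. The *deficiency* $\operatorname{def}(\mathcal P)$ of a plan, for a clique or for the team, counts the strong robots that play a strategy with $g(s)<\theta$.

A *tariff* is a continuous piecewise linear function $\pi:\mathbb R\to\mathbb R$ with $\pi(0)=0$ and slopes in $[0,2\theta]$. Its breakpoints are restricted to the multiples of $\delta^2M$ in $[-6M,6M]$. Let $\Pi$ be the set of tariffs whose slopes are multiples of $\delta\theta$. Its size depends only on $\delta$. For a plan $\mathcal P$ of $\mathcal C_k$, define
$$\varphi_{\mathcal P}(\pi)=\min_{\mathcal A\subseteq\mathcal P}\big[g(\mathcal P\setminus\mathcal A)+\pi(|\mathcal A|-n_k)\big],\qquad \operatorname{reg}_{\mathcal P}(\pi)=\max_{\mathcal P'}\varphi_{\mathcal P'}(\pi)-\varphi_{\mathcal P}(\pi),$$
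where $\mathcal P'$ ranges over the plans of $\mathcal C_k$. For a team plan $\mathcal S$, put $\Phi_{\mathcal S}(\pi)=\sum_k\varphi_{\mathcal S_k}(\pi)$ and
$$\operatorname{score}(\mathcal S)=\min_{y\in\mathcal Y}\max_{\pi\in\Pi}\Big[\Phi_{\mathcal S}(\pi)-\sum_k\pi(y_k)\Big],$$
$$\mathcal Y=\Big\{y\in\mathbb Z^K:\ \sum_ky_k=\alpha-n,\ \ \sum_k|y_k|\le6M\Big\}.$$
Every robot can compute the score from $|\Pi|+2$ global sums.

**Algorithm 1: Resilient Planning with Tariffs**

1. Form the clique cover and compute $\Lambda_g$. If $\Lambda_g=0$, output any plan. Otherwise rescale $g$.
2. For each power of two $\theta\in(\frac1{2\kappa N},1]$ with $n>\alpha$, each $\Pi'\subseteq\Pi$, and each $c:\Pi'\to\{\delta,2\delta,\dots,13\kappa\}$:
   - Give each clique plan $\mathcal P$ the vector $\big(\operatorname{def}(\mathcal P)/M,\ (\operatorname{reg}_{\mathcal P}(\pi)/c(\pi))_{\pi\in\Pi'}\big)$.
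   - Use Lemma 3, with $\eta=\delta/3$, to seek one plan per clique whose vectors sum to at most $1+\delta$ in every coordinate.
   - If such a plan is found, record it with its score.
3. Output the recorded plan with the highest score.

### C. A Simpler Algorithm for Dense Teams

Let $1/\varepsilon$ be an integer and let $\Gamma=\{2^a(1+\varepsilon a'):a,a'\in\mathbb Z,\ 0\le a'<1/\varepsilon\}$.

**Algorithm 2: Resilient Planning with Two Scalars**

1. Form the Euclidean cover with $q=d+1$.
2. For each $\tau\in\Gamma\cap[\frac1{2q+2},NU]$ and $\mu\in\Gamma\cap[\frac1{2q},2N]$:
   - Clique $k$ picks a plan $\mathcal P$ minimizing $\max\{|\mathcal T|-\mu f(\mathcal T)/\tau:\ \mathcal T\subseteq\mathcal P,\ f(\mathcal T)<\tau\}$. Call the minimum $\psi_k$.
   - The pair $(\tau,\mu)$ *passes* if $\sum_k\psi_k+(1-\varepsilon)q\mu<N-\alpha$.
3. Output the plan of a passing pair with the largest $\tau$, or any plan if none passes.

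## IV. Performance analysis

**Theorem 1** (Performance of Algorithm 1). *Assume (A1) and (A2). Algorithm 1 is an $(R,b)$-algorithm with $b=O_{\kappa,\varepsilon}(\log^4(NU))$ and ratio at least $(1-3\varepsilon)/q$ in each of these cases:*

1) *the metric space is arbitrary and $R\ge3L\ln(qN/\varepsilon)$;*
2) *the space is $\mathbb R^d$, $q\le d$, and $R\ge4d^{5/2}L$;*
3) *the space is $\mathbb R^d$, $q=d+1$, and $R\ge(2d+2)\sqrt d$. In this case the algorithm is deterministic.*

**Theorem 2** (Limit on all algorithms). *For every integer $q\ge2$ and every $\varepsilon>0$ there is a constant $C$ with the following property. Suppose that $R\ge1$, $\kappa,U\ge C$, $N\ge\alpha+C$, and*
$$\alpha\ge C(b+1)R^{q-1}.$$
*Then every $(R,b)$-algorithm has ratio at most $1/q+\varepsilon$ on instances in $\mathbb R^{q-1}$ that satisfy (A1) and (A2) and have at most $q$ strategies per robot. This holds even if the transcript is an arbitrary function of the whole instance and the random string.*

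**Corollary 1** (Optimal ratio). *Fix a non-integer $\gamma>0$, a tolerance $\varepsilon>0$, and sufficiently large constants $\kappa,U$. Let $\alpha=\lfloor R^\gamma\rfloor$, $2\alpha\le N\le R^{O(1)}$, and $\log^5R\le b\le R^{o(1)}$. For large $R$, the best ratio of an $(R,b)$-algorithm under (A1) and (A2) is within $\varepsilon$ of*
$$\frac1{\lceil\gamma\rceil}\ \text{ over all metric spaces,}\qquad\frac1{\min\{\lceil\gamma\rceil,d+1\}}\ \text{ in }\mathbb R^d.$$

To obtain the corollary, apply Theorems 1 and 2 with $q$ equal to the denominator. For $q=1$, only Theorem 1 is needed.

**Theorem 3** (Performance of Algorithm 2). *Assume only (A1), in $\mathbb R^d$, with $R\ge(2d+2)\sqrt d$. Algorithm 2 is deterministic, has $b=O_{d,\varepsilon}(\log^3(NU))$, and has ratio at least $(1-2\varepsilon)/(d+2)$.*

**Approximation performance.** Corollary 1 gives the following optimal ratios.

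| Workspace | $\alpha\ll R$ | $R\ll\alpha\ll R^2$ | $R^2\ll\alpha\ll R^3$ | $R^3\ll\alpha\ll R^4$ |
|---|---|---|---|---|
| Line | $1$ | $1/2$ | $1/2$ | $1/2$ |
| Plane | $1$ | $1/2$ | $1/3$ | $1/3$ |
| $\mathbb R^3$ or general metric | $1$ | $1/2$ | $1/3$ | $1/4$ |

The ratio stops falling at $1/4$ in $\mathbb R^3$ and keeps falling in general metrics. Between two thresholds, extra range does not improve the worst-case guarantee. Algorithm 1 attains every entry with non-overlapping cliques. Thus, in these regimes and given the global sums, using the decisions of all neighbors as proposed in [1] cannot improve the worst case either.

**Running time.** Both algorithms enumerate the plans within a clique, which takes time exponential in the clique size. Under (A2), the constant-range Euclidean cover has cliques of size $O_d(\kappa)$, independent of $N$ and $\alpha$. The constant in the bound on $b$ in Theorem 1 is very large, so Algorithm 2 is the one suited to implementation.

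## V. Target Tracking Examples

Suppose that $f$ is the total weight of the targets covered, and that every strategy covers only targets within distance $1/2$ of its robot. Then (A1) holds. After rescaling, this includes the static tracking scenario of [1]. We give two analytical examples and report no simulations.

*a) Why global sums are used:* Let $\kappa$ be a perfect square, and place $\kappa$ robots together. Each can watch either a common target of weight $\sqrt\kappa$ or its own target of weight $1$. Place $\alpha=\kappa-1$ isolated robots out of their view.

If the isolated robots cover nothing, then $f^\star=\sqrt\kappa$, and any plan that uses a private target has value $1$. If each isolated robot covers weight $\kappa$, then $f^\star\ge\kappa$, and the plan that uses no private target has value $\sqrt\kappa$. The group cannot distinguish these cases. Hence a deterministic algorithm with $b=0$ has ratio at most $1/\sqrt\kappa$, whatever its range.

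*b) Why range matters:* Place robots at $1,\dots,n_0$ on a line, with $n_0>2R+4$, and unit targets at the half-integers. Each robot watches the target on its left or on its right. In one variant, the first robot must look right. In the other, the last robot must look left. Both variants have a plan without overlaps.

If both restrictions are imposed, some adjacent pair must watch the same target. That pair cannot see one of the two ends, so a fixed local rule makes the same mistake in one of the two variants. An attacker that spares only this pair obtains the ratio $1/2$. The proof of Theorem 2 extends this argument to higher dimensions and to algorithms with global information.

## VI. Conclusion

For objectives with local interactions and bounded density, and with a few global sums, the optimal ratio is asymptotically a step function of $\log\alpha/\log R$. The dimension of the workspace sets its last step.

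Three questions remain open. First, our hard instances for $q\ge3$ use general submodular functions, and we do not know whether coverage functions are equally hard. Second, those instances have only $\alpha+O(1)$ useful robots, so teams with more spare capacity may do better. Third, we do not know which objectives admit the same ratios in time polynomial in the clique size.

## Appendix

### a) Clique cover

**Lemma 1.** *Under the range conditions of Theorem 1, each robot can determine its clique and sees all of it. Distinct cliques of one color are more than distance $1$ apart. Before the abort rule is applied, each robot is uncolored with probability at most $\varepsilon/(\alpha+\kappa)$. An abort has probability at most $\varepsilon$.*

*Proof.* Consider the metric cover. Suppose two robots within distance $1$ are kept in the same round. The robot followed by either one reaches both, so by minimality of identifiers they follow the same robot. This proves the separation.

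Given whom a robot follows, it is kept with probability $e^{-1/L}\ge1-1/L$, by memorylessness. It is therefore uncolored with probability at most $L^{-q}=\varepsilon/(\alpha+\kappa)$. An abort has probability at most $qNe^{-r_{\max}/L}=\varepsilon$, and every robot detects it from the shared string. Otherwise cliques have diameter at most $2r_{\max}$, and a robot's membership depends only on the robots within $r_{\max}$ of it. So range $3r_{\max}$ suffices.

In the Euclidean cover, separation holds by definition. A point of rank $k$ has exactly $k$ *near* coordinates within distance $k$ of the shifted grid. By maximality of $k$, its other coordinates are at distance more than $k+1$ from the grid. Hence two points of rank $k$ within distance $1$ have the same near coordinates.

Along a component, each near coordinate stays close to one grid value, since $\ell>2d+1$. Each other coordinate never crosses a grid value. So the component lies in a cube of side $\ell$, and range $\ell\sqrt d$ suffices. If $q=d+1$, every robot is colored. Otherwise a robot is uncolored with probability at most $\binom dq(2d/\ell)^q\le L^{-q}$. ∎

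By (A2), the robots split into $\kappa$ classes, each with pairwise distances above $1$. By (A1) and monotonicity, every subset $\mathcal T$ of a plan then satisfies
$$\sum_{s\in\mathcal T}f(s)\le\kappa f(\mathcal T).\tag{1}$$
Define $w_i^f$ and $\Lambda_f$ from $f$ as $w_i$ and $\Lambda_g$ were defined from $g$. Applying (1) to the plan of best singletons gives the first inequality below. Attacking the $\alpha$ robots with the largest $w_i^f$ gives the second:
$$\Lambda_f/\kappa\le f^\star\le\Lambda_f.\tag{2}$$
Summing (1) over colored cliques shows that $g$ satisfies (1). Hence $g^\star=\max_{\mathcal S}\operatorname{val}_g(\mathcal S)$ satisfies (2) with $\Lambda_g$.

**Lemma 2.** *Every plan has $\operatorname{val}_f(\mathcal S)\ge\operatorname{val}_g(\mathcal S)/q$. Moreover, $\mathbb E[g^\star]\ge(1-2\varepsilon)f^\star$.*

*Proof.* By (A1), the terms of $g(\mathcal T)$ of one color sum to at most $f(\mathcal T)$. Thus $g\le qf$.

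Let $Z$ be the set of uncolored robots. For a subset $\mathcal T$ of a plan, subadditivity gives $g(\mathcal T)\ge f(\mathcal T)-\sum_{i\in Z}w_i^f$. Since $g^\star\ge0$,
$$g^\star\ge f^\star-\sum_{i\in Z}\min\{f^\star,w_i^f\}.$$
By (2), the corresponding sum over all robots is at most $\alpha f^\star+\Lambda_f\le(\alpha+\kappa)f^\star$. By Lemma 1, uncolored robots cost at most $\varepsilon f^\star$ in expectation, and aborts cost at most another $\varepsilon f^\star$. ∎

### b) Proof for Theorem 1

We start with the selection subroutine. Its grouping argument is of the kind used in scheduling [15]. In each global sum, the member of a clique with the smallest identifier submits on its behalf.

**Lemma 3.** *Let $\eta\in(0,1)$, and let each clique hold a finite nonempty menu of vectors in $\mathbb R_{\ge0}^p$. With $O_{p,\eta}(\log^2N)$ sums of $O(\log N)$ bits each, the cliques either choose one vector each with total at most $1+3\eta$ in every coordinate, or correctly conclude that no choice has total at most $1$ in every coordinate.*

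*Proof.* Let $a_k$ be the least $\ell_\infty$ norm in menu $k$. If some $a_k>1$, report that no choice exists. Otherwise, discard from menu $k$ the vectors of norm above $(p/\eta)a_k$. Round the rest up to multiples of $\xi_k$, the largest power of two not exceeding $(\eta/p)\max\{a_k,1/N\}$.

Suppose some choice $(x_k)$ has total at most $1$. Then $\sum_ka_k\le\sum_k\|x_k\|_\infty\le p$. Replacing each discarded $x_k$ by a vector of norm $a_k<(\eta/p)\|x_k\|_\infty$ adds at most $\eta$ to each coordinate. Rounding adds at most $\sum_k\xi_k\le(\eta/p)(p+1)\le2\eta$. So some rounded choice has total at most $1+3\eta$.

A rounded menu is specified by $\xi_k$ and a subset of $\{0,\dots,\lceil2p^2/\eta^2\rceil\}^p$. There are thus $O_{p,\eta}(\log N)$ kinds of menu, and one sum per kind counts the cliques of that kind. From these counts, all robots decide whether a rounded choice with total at most $1+3\eta$ exists. If so, they agree on how many cliques of each kind take each vector. Binary searches on identifiers then split each kind into groups of the required sizes. ∎

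For the rest of the proof, the cover is fixed and $\Lambda_g=1$, so $1/\kappa\le g^\star\le1$. When $n>\alpha$, the $N-\alpha$ smallest $w_i$ belong to all the robots that are not strong and to $n-\alpha$ strong ones. Therefore
$$\sum_{i\text{ not strong}}w_i\le1,\qquad n-\alpha\le1/\theta\le M.\tag{3}$$

**Lemma 4.** *If $n>\alpha$ and $\operatorname{def}(\mathcal S)\le2M$, then $\operatorname{score}(\mathcal S)\le\operatorname{val}_g(\mathcal S)$.*

*Proof.* Take a worst attack $\mathcal A$ of size exactly $\alpha$, and put $y_k=|\mathcal A_k|-n_k$. Then $\sum_ky_k=\alpha-n<0$.

Since $g(\mathcal S\setminus\mathcal A)\le1$, (1) shows that at most $M$ surviving strategies have $g(s)\ge\theta$. So at most $3M$ strong robots survive. At least $y_k^-$ strong robots survive in clique $k$. Hence $\sum_ky_k^+\le\sum_ky_k^-\le3M$, and $y\in\mathcal Y$. Finally, every tariff satisfies $\Phi_{\mathcal S}(\pi)-\sum_k\pi(y_k)\le g(\mathcal S\setminus\mathcal A)$, by the definition of $\varphi$. ∎

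Let $\mathcal O$ be an optimal plan for $g$, and let $\zeta$ be its $(\alpha+1)$-th largest singleton value. Then $g^\star\le N\zeta$ and $\zeta\le\Lambda_g=1$. Fix the power of two $\theta$ with $\theta\le\zeta<2\theta$. Then $n>\alpha$, and Algorithm 1 tries this $\theta$. By (3), $\operatorname{def}(\mathcal O)\le n-\alpha\le M$.

At most $\alpha$ strategies of $\mathcal O$ have value $2\theta$ or more. From any attack $\mathcal A$ larger than $\alpha$, we can therefore restore $|\mathcal A|-\alpha$ strategies of value below $2\theta$. This gives
$$g^\star\le g(\mathcal O\setminus\mathcal A)+2\theta(|\mathcal A|-\alpha)^+\qquad\text{for all }\mathcal A\subseteq\mathcal O.\tag{4}$$

The next lemma shows that constantly many tariffs certify almost the full value of $\mathcal O$.

**Lemma 5.** *For each $y\in\mathcal Y$, some $\pi_y\in\Pi$ satisfies $\Phi_{\mathcal O}(\pi_y)-\sum_k\pi_y(y_k)\ge g^\star-38\kappa\delta$.*

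*Proof.* **Duality.** The permitted breakpoints cut $\mathbb R$ into open intervals $I$, namely two rays and finitely many intervals of length $\delta^2M$. For $z\in\mathbb Z^K$, put $H_z(t)=|\{k:z_k>t\}|$. A tariff with slopes $\lambda_I$ satisfies
$$\sum_k\big(\pi(z_k)-\pi(y_k)\big)=\sum_I\lambda_I\int_I(H_z-H_y).$$
Let $V$ be the maximum of $\Phi_{\mathcal O}(\pi)-\sum_k\pi(y_k)$ over all tariffs. The slopes range over a box, so the minimax theorem gives a random set $\mathcal A\subseteq\mathcal O$ with
$$V=\mathbb E\,g(\mathcal O\setminus\mathcal A)+2\theta\sum_I\Big(\int_I(\bar H-H_y)\Big)^+,\tag{5}$$
where $z_k=|\mathcal A_k|-n_k$ and $\bar H=\mathbb EH_z$.

**Recoupling.** The right side of (5) depends only on the marginal laws of the sets $\mathcal A_k$. We change their joint law, in the spirit of [16], so that always
$$\lfloor\bar H(t)\rfloor\le H_z(t)\le\lceil\bar H(t)\rceil\qquad\text{for all }t.\tag{6}$$
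To do this, use one nonnegative variable for each pair $(k,\mathcal A_k)$. Require the variables of each clique to sum to $1$, and those with $z_k>t$ to sum to a value within the bounds in (6). These constraints come from two laminar families. The incidence matrix of a union of two laminar families is totally unimodular [17, Chapter 41]. The marginals satisfy the constraints, so they are a convex combination of integer solutions. This combination is the required joint law.

**Comparison with (4).** We have $|\mathcal A|-\alpha=\sum_k(z_k-y_k)=\sum_I\int_I(H_z-H_y)$. So (4) gives
$$g^\star\le\mathbb E\,g(\mathcal O\setminus\mathcal A)+2\theta\sum_I\mathbb E\Big(\int_I(H_z-H_y)\Big)^+.\tag{7}$$
Call $I$ *mixed* if $\bar H-H_y$ takes both positive and negative values on it. If $\bar H\ge H_y$ on $I$, then (6) and the integrality of $H_y$ give $H_z\ge H_y$ on $I$. The same holds with both inequalities reversed. So an interval that is not mixed contributes equally to (5) and (7). A mixed interval contributes at most $2\theta|I|$ more to (7), because $|H_z-\bar H|\le1$.

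**Length of the mixed intervals.** The rays are not mixed, since $H_y$ equals $0$ or $K$ there. The intervals inside $[-\delta M,\delta M]$ have total length $2\delta M$.

At most $6/\delta$ of the $y_k$ lie outside this central range, so at most $6/\delta$ outer intervals contain one. These $y_k$ cut the outer region into at most $6/\delta+2$ pieces. On each piece, $H_y$ is constant and $\bar H$ is nonincreasing, so the piece contains at most one mixed interval. The mixed intervals therefore have total length at most
$$2\delta M+(12/\delta+2)\delta^2M\le16\delta M.$$
Since $\theta M=\kappa$, we obtain $V\ge g^\star-32\kappa\delta$.

**Rounding.** Take a tariff attaining $V$. Round its slopes to multiples of $\delta\theta$, upward on the positive axis and downward on the negative axis. This raises $\pi(t)$ by an amount between $0$ and $\delta\theta|t|$. Thus $\Phi_{\mathcal O}$ does not decrease, and $\sum_k\pi(y_k)$ grows by at most $6\kappa\delta$. ∎

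**Proof of approximation ratio.** Let $\Pi'=\{\pi_y:y\in\mathcal Y\}$. Since $38\kappa\delta\le1/\kappa\le g^\star$, Lemma 5 gives
$$\Phi_{\mathcal O}(\pi_y)\ge\sum_k\pi_y(y_k)\ge-2\theta\cdot6M=-12\kappa.$$
Taking $\mathcal A$ to be the strong robots' strategies in the definition of $\varphi$, and using (3), gives $\sum_k\max_{\mathcal P}\varphi_{\mathcal P}(\pi)\le1$. Hence $\sum_k\operatorname{reg}_{\mathcal O_k}(\pi)\le13\kappa$ for every $\pi\in\Pi'$. Let $c(\pi)$ be the least positive multiple of $\delta$ that is at least this sum.

For this choice of $(\theta,\Pi',c)$, the vectors of $\mathcal O$ sum to at most $1$ in every coordinate. Lemma 3 therefore finds a plan $\mathcal S$. For each $\pi\in\Pi'$, its total regret is at most $(1+\delta)c(\pi)$, which exceeds that of $\mathcal O$ by at most $\delta+13\kappa\delta\le14\kappa\delta$. By Lemma 5,
$$\operatorname{score}(\mathcal S)\ge g^\star-52\kappa\delta\ge(1-\varepsilon)g^\star.$$
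Every recorded plan has deficiency at most $2M$. By Lemma 4, the output has $\operatorname{val}_g\ge(1-\varepsilon)g^\star$. This is also true when $\Lambda_g=0$, since then $g^\star=0$. Lemma 2 now gives the ratio $(1-\varepsilon)(1-2\varepsilon)/q\ge(1-3\varepsilon)/q$.

**Proof of communication bound.** Computing $\Lambda_g$ takes a binary search for the $(\alpha+1)$-th largest $w_i$ and $O(1)$ further sums. There are $O_{\kappa,\varepsilon}(\log N)$ iterations, each with $O_{\kappa,\varepsilon}(\log^2N)$ sums. After clearing denominators known to all robots, each sum has $O_{\kappa,\varepsilon}(\log(NU))$ bits. ∎

### c) Proof for Theorem 2

We first build a function that is nearly additive on small sets with one label, but highly redundant whenever all $q$ labels are widely used. The construction adapts the matroids of Balcan and Harvey [18] to a random hypergraph of high girth, obtained by the deletion method of [19].

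**Lemma 6.** *Fix integers $q,t\ge2$ and $\beta\in(0,1)$, and put $m=qt$. Let $V_0,\dots,V_{q-1}$ be disjoint sets of the same, sufficiently large size $v$. There is a normalized, monotone, submodular, integer-valued function $F$ on their union, with $F(T)\le|T|$, such that:*

1) *$F(T)\ge(1-1/t)|T|$ whenever $T\subseteq V_c$ for some $c$ and $|T|\le m$;*
2) *for any sets $W_c\subseteq V_c$ of size at least $\beta v$, some set $B$ consisting of $t$ elements from each $W_c$ has $F(B)\le t$.*

*Proof.* A *block* is a set with $t$ elements in each $V_c$. Select each block independently with probability $p=v^{1-m}\ln v$.

A cycle of length $k\ge2$ is a cyclic alternating sequence of $k$ distinct elements and $k$ distinct selected blocks, each block containing its two neighboring elements. The expected number of such cycles is $O(v^k\,v^{(m-2)k}p^k)=O(\ln^kv)$. So with probability $1-o(1)$ there are fewer than $v$ cycles of length at most $2m$.

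For fixed $(W_c)$, the number of selected blocks inside $\bigcup_cW_c$ has mean $\Omega(v\ln v)$. By the Chernoff bound, it is at most $v$ with probability $e^{-\Omega(v\ln v)}$. There are at most $2^{qv}$ choices of $(W_c)$. So some outcome has fewer than $v$ short cycles and more than $v$ blocks inside every choice. Delete one block from each short cycle. Every choice of $(W_c)$ still contains a block.

For a set $J$ of remaining blocks, define
$$\chi(T,J)=\big|T\cup\textstyle\bigcup J\big|-(m-t)|J|,\qquad F(T)=\min\Big\{m,\ \min_{|J|\le m}\chi(T,J)\Big\}.$$
If $|J|\le2m$, the incidence graph of $J$ is a forest, so $|\bigcup J|\ge(m-1)|J|$. Hence
$$\chi(T,J)\ge\big|T\setminus\textstyle\bigcup J\big|+(t-1)|J|.\tag{8}$$
The function $F$ is monotone. It is nonnegative by (8), and $J=\emptyset$ gives $F(T)\le|T|$. By (8), the inequality $F(T)\le\chi(T,J)$ extends to all $|J|\le2m$.

We check submodularity for sets $T,T'$. If $F(T)=m$, it follows from $F(T\cup T')\le m$ and $F(T\cap T')\le F(T')$. The case $F(T')=m$ is symmetric. Otherwise, let $J,J'$ attain the two values. As a function of the pair $(T,J)$, $\chi$ is a coverage function minus a modular function, so
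$$F(T\cup T')+F(T\cap T')\le\chi(T\cup T',J\cup J')+\chi(T\cap T',J\cap J')\le\chi(T,J)+\chi(T',J').$$

If $T\subseteq V_c$, then $|T\cap\bigcup J|\le t|J|$, and (8) gives property 1. A remaining block $B$ has $F(B)\le\chi(B,\{B\})=t$, which gives property 2. ∎

**The objective.** We may assume $\varepsilon<1$. Put $j=q-1$, and choose integers $t,h\ge2$ with
$$\frac{1/q+j/h}{1-1/t}\le\frac1q+\frac\varepsilon2.\tag{9}$$
Apply Lemma 6 with $\beta=1/(qh^j)$ and $V_c=(\mathbb Z/h\mathbb Z)^j\times\{1,\dots,\rho\}\times\{c\}$, for a large constant $\rho$.

A *site* $x\in\mathbb Z^j$ holds $\rho$ robots at the point $x/(hj)$. The possible strategies of its $i$-th robot are $(x,i,c)$, for *labels* $c\in\{0,\dots,j\}$. Let $\iota(x,i,c)=(x\bmod h,i,c)$.

For each $\sigma\in\{0,\dots,h-1\}$, partition $\mathbb Z^j$ into the boxes $\sigma\mathbf 1+hz+\{0,\dots,h-1\}^j$, $z\in\mathbb Z^j$. Write $\mathcal T_Q$ for the strategies of $\mathcal T$ at sites of a box $Q$, and define
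$$f(\mathcal T)=\sum_{\sigma=0}^{h-1}\ \sum_{Q\text{ a box of }\sigma}F\big(\iota(\mathcal T_Q)\big).$$
The map $\iota$ is injective on each box, so $f$ is monotone and submodular. The robots of a box are less than distance $1$ apart, so (A1) holds. Singleton values are at most $h$, and the density is at most $\rho(2hj+1)^j$.

**The instances.** Let $n_0=\lceil2q(hjR+2)\rceil$ and
$$\Delta=\{x\in\mathbb Z^j:\ n_0\ge x_1\ge\dots\ge x_j\ge0\}.$$
With the conventions $x_0=n_0$ and $x_{j+1}=0$, put $\lambda_c(x)=x_c-x_{c+1}$. These $q$ barycentric coordinates sum to $n_0$. In the *base variant* of $\Delta$, the robots at $x$ may use exactly the labels $c$ with $\lambda_c(x)>0$. In *variant $c$*, label $c$ is additionally allowed at every site.

Take $k=\lceil q(b+1+\ln(2/\varepsilon))\rceil$ lattice translates of $\Delta$ whose robots are more than $R$ apart. Give each copy an independent uniform variant in $\{0,\dots,j\}$. The copies contain $O_{q,\varepsilon}((b+1)R^j)$ robots, which is at most $\alpha$ for large $C$.

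Add single-strategy robots of additive value $h$ until there are exactly $\alpha+m$ robots. Call all robots so far *useful*. Then add $N-\alpha-m$ single-strategy robots of value zero. Place each added robot more than $R$ from all other robots.

Suppose each copy plays its variant's label everywhere. Any attack leaves at least $m$ useful robots, and each box meets at most one copy. Property 1 of Lemma 6, applied to $m$ of these survivors, gives
$$f^\star\ge hm(1-1/t).\tag{10}$$

**Every local rule fails on some variant.** Fix the random string and a candidate transcript. Each robot's strategy is then a function of its view. We extend this function arbitrarily to views that never occur with this transcript. Run it on the base variant of one copy, and give each site a label chosen most often by its robots.

We use Sperner's lemma (see [20]). It states that if each vertex of a triangulated $j$-simplex is labeled by one of its positive barycentric coordinates, then some cell carries all $j+1$ labels. The Freudenthal–Kuhn triangulation of the convex hull of $\Delta$ has vertex set $\Delta$, and each cell lies in a unit lattice cube. So one such cube contains sites $x^0,\dots,x^j$ with labels $0,\dots,j$, respectively.

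Some label $c^*$ has $\lambda_{c^*}(x^0)\ge n_0/q\ge2(hjR+2)$. Every site visible from $x^0,\dots,x^j$ is within $\ell_\infty$ distance $hjR+1$ of $x^0$, so it has $\lambda_{c^*}>0$. The robots at $x^0,\dots,x^j$ therefore have the same views in variant $c^*$ as in the base variant, and make the same choices. Call $c^*$ the *fatal* variant of this copy.

Suppose the copy has its fatal variant. At least $\rho/q=\beta v$ robots at $x^c$ choose label $c$, for each $c$. By property 2 of Lemma 6, some $m$ chosen strategies $\mathcal T$ at these sites have $F(\iota(\mathcal T))\le t$. A unit lattice cube is split by at most $j$ of the $h$ box partitions, so
$$f(\mathcal T)\le ht+jm.$$
The attacker removes the other $\alpha$ useful robots. By (9) and (10), the plan has value at most $(1/q+\varepsilon/2)f^\star$.

**A short transcript cannot avoid all failures.** For a fixed random string and candidate transcript, the fatal variants are determined before the actual variants are drawn. The probability that no copy receives its fatal variant is $(1-1/q)^k$. There are fewer than $2^{b+1}$ transcripts, and $2^{b+1}(1-1/q)^k\le\varepsilon/2$.

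So with probability at least $1-\varepsilon/2$, every transcript leads to a plan of value at most $(1/q+\varepsilon/2)f^\star$. Averaging over the random string, some instance has expected ratio at most $1/q+\varepsilon$. ∎

### d) Proof for Theorem 3

The Euclidean cover with $q=d+1$ colors every robot and does not use (A2). Hence $f(\mathcal T)\le\sum_kf(\mathcal T_k)\le qf(\mathcal T)$.

**A passing pair gives value at least $(1-\varepsilon)\tau$.** Suppose some $N-\alpha$ strategies $\mathcal T$ of its plan have $f(\mathcal T)<(1-\varepsilon)\tau$. Then every $f(\mathcal T_k)<\tau$, so
$$N-\alpha=\sum_k|\mathcal T_k|\le\sum_k\psi_k+\frac\mu\tau\sum_kf(\mathcal T_k)\le\sum_k\psi_k+(1-\varepsilon)q\mu.$$
This contradicts the test.

**A pair with large $\tau$ passes.** We may assume $f^\star\ge1$. Let $\tau$ be the largest element of $\Gamma$ not exceeding $f^\star/(q+1)$, and let $\mathcal O$ be an optimal plan for $f$. Consider the linear program in which clique $k$ picks a distribution over the sets $\mathcal T_k\subseteq\mathcal O_k$ with $f(\mathcal T_k)<\tau$. It maximizes $\mathbb E\sum_k|\mathcal T_k|$ subject to $\mathbb E\sum_kf(\mathcal T_k)/\tau\le q$.

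A basic optimal solution randomizes in at most one clique. Give that clique the largest set in its support. The union of the chosen sets has value below $(q+1)\tau\le f^\star$, so it has at most $N-\alpha-1$ elements. The value of the program is therefore at most $N-\alpha-1$. By duality, some $\mu^*\ge0$ satisfies
$$\sum_k\max\big\{|\mathcal T|-\mu^*f(\mathcal T)/\tau:\ \mathcal T\subseteq\mathcal O_k,\ f(\mathcal T)<\tau\big\}+q\mu^*\le N-\alpha-1.$$
Each maximum is nonnegative, so $\mu^*\le N$. Let $\mu$ be the least element of $\Gamma$ that is at least $\max\{\mu^*,1/(2q)\}$. Raising $\mu^*$ to $\mu$ does not increase the maxima, and $(1-\varepsilon)q\mu\le q\mu^*+1/2$. So $(\tau,\mu)$ passes, and the output has value at least
$$(1-\varepsilon)\tau\ge\frac{(1-\varepsilon)f^\star}{(1+\varepsilon)(d+2)}\ge\frac{(1-2\varepsilon)f^\star}{d+2}.$$
The algorithm uses $O_{d,\varepsilon}(\log^2(NU))$ sums of $O_{d,\varepsilon}(\log(NU))$ bits each. ∎
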